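# A Chain-Rule Proof of the NestedMAML Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

NestedMAML, a robust meta-learning algorithm of Killamsetty et al., learns weights for training tasks by differentiating a validation loss through one training step. Its convergence theorem bounds the expected squared weight gradient at the best of $T$ iterates by $\mathcal O(1/\sqrt T)$. The published proof uses five auxiliary lemmas and a telescoping descent argument. In this work, we derive the theorem directly from the chain rule. The argument gives $\mathcal O(1/T^2)$ at every iterate of every run, and it needs neither convexity nor a Lipschitz Hessian. An example shows that this rate is sharp and that it does not imply stationarity for the exact nested objective.

## 1 Introduction

Model-Agnostic Meta-Learning (MAML) (Finn, Abbeel, and Levine 2017) looks for an initialization from which a few gradient steps solve a new task. Out-of-distribution tasks and mislabeled instances can spoil this initialization. NestedMAML (Killamsetty et al. 2022) therefore gives each task or instance a weight. At each iteration it takes a tentative weighted training step, evaluates the result on clean validation tasks, and updates the weights by gradient descent on that evaluation.

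The main theorem of Killamsetty et al. states that this weight gradient becomes small. Their proof establishes smoothness of the validation loss, first in the model parameters and then in the weights. It splits the change in loss per iteration into two parts, applies a descent inequality to each, sums over iterations, and balances two learning rates.

All of these steps can be omitted. The weights reach the validation loss only through one training step, so the weight gradient is the training learning rate $\eta$ times a bounded vector. The theorem prescribes $\eta=k/T$, and hence the squared gradient is $\mathcal O(1/T^2)$.

**Our contributions.** 1) We prove the convergence theorem in a few lines, with fewer hypotheses and a stronger conclusion (Theorem 1). Appendix A contains the whole proof, which uses only elementary calculus. 2) We show separately that, for bounded initializations and large $T$, the bounded-gradient hypothesis can also be removed (Proposition 1). 3) We give an example that attains the rate and shows the limits of the guarantee (Proposition 2).

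## 2 Related Work

Ren et al. (2018) learn example weights by differentiating through one training step. Shu et al. (2019) learn a weighting network in the same way and state an $\mathcal O(1/\sqrt T)$ bound for the training learning rate $k/T$. Ghosh and Lan (2021) give a version for noisy validation data, and Killamsetty et al. (2022) give the version for MAML studied here. The last paper contains the only earlier proof of that version known to us. It relies on a smoothness result of Finn et al. (2019). Both ingredients of our proof already occur there: the gradient formula is in its Lemma 1 and the proof of its Lemma 6, and the bound on adapted gradients is its Lemma 4. We rederive both and observe that they suffice.

The factor $\eta$ in the weight gradient has been noticed before. Zhang et al. (2025) compensate for it with a weight learning rate proportional to $1/\eta$. Du et al. (2026) study how it affects the size of the reweighting signal. We know of no earlier use of this factor to prove the convergence theorem.

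Truncated differentiation is known to be capable of missing the solution of a bi-level problem (Shaban et al. 2019; Das et al. 2026). Our example has the same form as that of Das et al.: two scalar quadratic training losses, one of which is also the validation loss. In their example the weights move in the wrong direction, whereas in ours they barely move. Finally, Nguyen et al. (2018) point out that strong convexity conflicts with globally bounded gradients, which matters for the hypotheses discussed in Section 4.3.

## 3 Preliminaries

### 3.1 Notations

There are $M$ training tasks with support and query sets $(\mathcal D_i^S,\mathcal D_i^Q)$, and $N$ validation tasks $(\mathcal V_j^S,\mathcal V_j^Q)$. The query set $\mathcal D_i^Q$ consists of instances $\mathcal D_{ir}^Q$ for $1\le r\le K$. The loss of parameters $\theta\in\mathbb R^d$ on data $\mathcal D$ is $\mathcal L(\theta,\mathcal D)$. A hypothesis on "the loss" applies to every $\mathcal D$ on which it is evaluated, single query instances included. A function is $L$-smooth if its gradient is $L$-Lipschitz.

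Instance $(i,r)$ has weight $w_{ir}$. We collect the weights in a vector $W$ and write $e_{ir}$ for the unit vector of the coordinate that holds $w_{ir}$. Several instances may share a coordinate, which covers task-level and cluster-level weighting. Norms are Euclidean unless marked otherwise.

### 3.2 Model-Agnostic Meta-Learning

Fix an adaptation learning rate $\alpha\ge0$ and a number of steps $s\ge1$. The map $\mathcal Alg(\cdot,\mathcal D)$ applies the step

$$\theta\mapsto\theta-\alpha\nabla\mathcal L(\theta,\mathcal D)\tag{1}$$

$s$ times. The original analysis takes $s=1$. The losses after adaptation are

$$f_{ir}(\theta)=\mathcal L\big(\mathcal Alg(\theta,\mathcal D_i^S),\mathcal D_{ir}^Q\big),\qquad v_j(\theta)=\mathcal L\big(\mathcal Alg(\theta,\mathcal V_j^S),\mathcal V_j^Q\big).$$

The meta-validation loss is $F=\frac1N\sum_{j=1}^N v_j$.

## 4 Methodology

### 4.1 Problem Formulation

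The nested bi-level problem is to minimize

$$\Phi(W)=F(\theta_W^*),\qquad\text{where}\quad \theta_W^*=\operatorname*{arg\,min}_{\theta}\frac1M\sum_{i=1}^M\sum_{r=1}^K w_{ir}f_{ir}(\theta).\tag{2}$$

### 4.2 The NestedMAML Algorithm

At iteration $t$, the algorithm samples a batch $B_t$ of $m$ training tasks and a batch of $n$ validation tasks. Repetitions are allowed and are counted in the sums. It replaces $\theta_W^*$ by the one-step look-ahead

$$\theta_W^{(t)}=\theta^{(t)}-\frac{\eta}{m}\sum_{i\in B_t}\sum_{r=1}^K w_{ir}\nabla f_{ir}(\theta^{(t)}).\tag{3}$$

With $F_t$ the average of $v_j$ over the validation batch, the updates are

$$W^{(t+1)}=W^{(t)}-\gamma_t\nabla_W F_t(\theta_W^{(t)})\Big|_{W=W^{(t)}},\qquad \theta^{(t+1)}=\theta^{(t)}_{W^{(t+1)}}.\tag{4}$$

As in the original algorithm and its analysis, $\nabla_W$ differentiates through Eq. (3) with $\theta^{(t)}$ and $B_t$ held fixed.

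### 4.3 Convergence of the NestedMAML Algorithm

The convergence theorem concerns the weight gradient

$$g_t=\frac1N\sum_{j=1}^N\nabla_W\mathcal L\big(\mathcal Alg(\theta_W^{(t)},\mathcal V_j^S),\mathcal V_j^Q\big)=\nabla_WF(\theta_W^{(t)}),$$

evaluated at $W=W^{(t)}$. Killamsetty et al. (2022, Theorem 1) assume that the loss is twice differentiable, $L$-smooth and $\mu$-strongly convex, with a Lipschitz Hessian and gradient norm at most $\rho$. Their learning rates are

$$\eta=\min(1,k/T)=k/T<1,\qquad \gamma_t=\min\Big(\frac1L,\frac{C}{\sigma\sqrt T}\Big),\tag{5}$$

where $k,C>0$ are constants and $\sigma$ is the sampling-noise parameter. With some side conditions on $\gamma_t$, they conclude that

$$\min_{0\le t\le T}\mathbb E\|g_t\|^2=\mathcal O(1/\sqrt T),$$

so that accuracy $\epsilon$ is reached in $\mathcal O(1/\epsilon^2)$ steps. Table 1 compares this statement with ours.

| Analysis | Convexity | Lipschitz Hessian | Bound on $\Vert g_t\Vert^2$ | Holds for |
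|---|---|---|---|---|
| Killamsetty et al. | Strong | Required | $\mathcal O(1/\sqrt T)$ | Best iterate, in expectation |
| Theorem 1 | None | Not required | $\mathcal O(1/T^2)$ | Every iterate of every run |

*Table 1: Bounds for twice differentiable, smooth losses with bounded gradients.*

**Theorem 1.** *Let the loss be twice differentiable and $L$-smooth, with gradient norm at most $\rho$. Put $G=\rho(1+\alpha L)^s$. Then at every iteration of every run,*

$$\|g_t\|\le\eta KG^2.$$

*In particular, for $\eta=\min(1,k/T)$ and any learning rates $\gamma_t$,*

$$\max_{0\le t\le T}\mathbb E\|g_t\|^2\le\frac{k^2K^2G^4}{T^2}.\tag{6}$$

Appendix A gives the proof. The hypotheses are a subset of the original ones, and $T^{-2}\le T^{-1/2}$, so the original theorem follows in full. Accuracy $\epsilon$ is reached once $T\ge kKG^2/\sqrt\epsilon$. For the same criterion and learning rates, Theorem 1 also covers non-convex losses, which Killamsetty et al. list as open.

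**Strongly Convex Losses.** Read literally on $\mathbb R^d$, the original hypotheses conflict (Nguyen et al. 2018), since they give

$$\mu\|\theta-\phi\|\le\|\nabla\mathcal L(\theta,\mathcal D)-\nabla\mathcal L(\phi,\mathcal D)\|\le2\rho\qquad\text{for all }\theta,\phi.$$

Our proof makes no use of this conflict. Theorem 1 drops strong convexity, and its hypotheses hold for logistic regression, for example. One may instead keep strong convexity and drop the gradient bound. The next statement covers that choice.

**Proposition 1.** *Let the loss be twice differentiable and $L$-smooth. Suppose that $\|\theta^{(0)}\|\le R$ and $\|W^{(0)}\|_\infty\le R$ for a constant $R$, and use the learning rates (5). Then there are constants $G'$ and $T_0$, independent of $T$ and of the run, such that $\|g_t\|\le kKG'^2/T$ whenever $T\ge T_0$ and $0\le t\le T$.*

Appendix B gives the proof.

## 5 A Synthetic Example

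Two questions remain. **Q1:** Can the exponent in Eq. (6) be improved? **Q2:** Does the bound imply that the weights approach a stationary point of the exact objective (2)? One example, solved analytically, answers both.

**Settings.** Take $d=K=N=n=s=1$ and $\alpha=1/2$. There are two training tasks, both present in every batch. Let $h$ be an even $C^\infty$ function with $0\le h''\le1$ and $h(x)=x^2/2$ on $[-2,2]$. Choosing $h''$ with compact support gives a bounded gradient, while choosing $h(x)=x^2/2$ everywhere gives strong convexity.

The first training task and the validation task have support and query loss $h(\theta-1)$. The second training task has support and query loss $h(\theta+1)$. Start from $\theta^{(0)}=0$ and $W^{(0)}=(1,1)$, and use (5) with $L=1$ and any fixed $k,C,\sigma>0$.

**Proposition 2.** *In this example, as $T\to\infty$ and uniformly in $0\le t\le T$,*

$$T^2\|g_t\|^2\to\frac{k^2}{512},\qquad\|\nabla\Phi(W^{(t)})\|^2\to\frac1{32}.$$

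**Results.** Proposition 2, proved in Appendix C, answers both questions in the negative. The order $1/T^2$ is attained even at the best iterate. Moreover, neither the rescaled gradient $g_t/\eta$ nor the exact gradient $\nabla\Phi(W^{(t)})$ tends to zero. Under (5), the theorem therefore cannot be extended to either quantity, whichever of the two conflicting hypotheses is kept.

## 6 Conclusion

The convergence theorem for NestedMAML follows from the chain rule and a bound on gradients, with the sharp rate $\mathcal O(1/T^2)$ and without convexity. The proof also shows that the decay comes from the learning rate $k/T$ and holds however the weights are chosen. A guarantee on the quality of the learned weights would require a different statement. None of this bears on the algorithm's reported empirical performance.

## References

Das, R.; Patel, N.; Razaviyayn, M.; and Mirrokni, V. 2026. Less is More: Convergence Benefits of Fewer Data Weight Updates over Longer Horizon. arXiv:2602.19510.

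Du, M.; et al. 2026. Silent Unpairing: How Mid-Training Probes Break Same-Seed Comparisons and Can Enable Selection Bias. arXiv:2612.11286.

Finn, C.; Abbeel, P.; and Levine, S. 2017. Model-Agnostic Meta-Learning for Fast Adaptation of Deep Networks. In *ICML*.

Finn, C.; Rajeswaran, A.; Kakade, S.; and Levine, S. 2019. Online Meta-Learning. In *ICML*. arXiv:1902.08438.

Ghosh, A.; and Lan, A. 2021. Do We Really Need Gold Samples for Sample Weighting under Label Noise? In *WACV*. arXiv:2104.09045.

Killamsetty, K.; Li, C.; Zhao, C.; Iyer, R.; and Chen, F. 2022. A Nested Bi-level Optimization Framework for Robust Few Shot Learning. In *AAAI*. arXiv:2011.06782.

Nguyen, L. M.; Nguyen, P. H.; van Dijk, M.; Richtárik, P.; Scheinberg, K.; and Takáč, M. 2018. SGD and Hogwild! Convergence Without the Bounded Gradients Assumption. In *ICML*. arXiv:1802.03801.

Ren, M.; Zeng, W.; Yang, B.; and Urtasun, R. 2018. Learning to Reweight Examples for Robust Deep Learning. In *ICML*. arXiv:1803.09050.

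Shaban, A.; Cheng, C.-A.; Hatch, N.; and Boots, B. 2019. Truncated Back-propagation for Bilevel Optimization. In *AISTATS*. arXiv:1810.10667.

Shu, J.; Xie, Q.; Yi, L.; Zhao, Q.; Zhou, S.; Xu, Z.; and Meng, D. 2019. Meta-Weight-Net: Learning an Explicit Mapping for Sample Weighting. In *NeurIPS*. arXiv:1902.07379.

Zhang, Y.; Holtz, C.; Mishne, G.; and Cloninger, A. 2025. Revisiting Meta-Learning with Noisy Labels: Reweighting Dynamics and Theoretical Guarantees. arXiv:2510.12209.

# Supplementary Material

## A Convergence Analysis

**Theorem 1 (restated).** *If the loss is twice differentiable and $L$-smooth, with gradient norm at most $\rho$, then $\|g_t\|\le\eta KG^2$ with $G=\rho(1+\alpha L)^s$. For $\eta=\min(1,k/T)$, Eq. (6) holds.*

**Proof.** The step (1) is differentiable and $(1+\alpha L)$-Lipschitz. Each $f_{ir}$ and each $v_j$ consists of $s$ such steps followed by a differentiable $\rho$-Lipschitz loss. Hence these functions, and the average $F$, have gradient norm at most $G$ everywhere.

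The chain rule applied to Eq. (3) gives

$$g_t=-\frac\eta m\sum_{i\in B_t}\sum_{r=1}^K\Big\langle\nabla F\big(\theta^{(t)}_{W^{(t)}}\big),\,\nabla f_{ir}\big(\theta^{(t)}\big)\Big\rangle\,e_{ir}.\tag{7}$$

The sum has $mK$ terms, each of norm at most $G^2$ by the Cauchy–Schwarz inequality. Thus $\|g_t\|\le\eta KG^2$. Squaring, using $\eta\le k/T$, and taking expectations gives Eq. (6). ∎

The proof never uses the updates (4). It therefore also applies when the weights are normalized or clipped, and to the first-order variant NestedMAML-FO.

## B Losses with Unbounded Gradients

**Proof of Proposition 1.** We show that the iterates stay in a fixed ball, where Eq. (7) can be bounded as before.

Let $f$ be any of the finitely many functions $f_{ir}$ and $v_j$, with support data $S$ and query data $Q$. The chain rule gives

$$\|\nabla f(\theta)\|\le(1+\alpha L)^s\,\big\|(\nabla\mathcal L)(\mathcal Alg(\theta,S),Q)\big\|.$$

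The right side is Lipschitz in $\theta$. Hence there is a constant $a>0$ such that $\|\nabla f(\theta)\|\le a(1+\|\theta\|)$ for all these functions, and so also for $F$ and $F_t$.

Put $b=Ka(R+1)$ and $G'=a(1+R)e^{2kb}$. By (5), we can choose $T_0$ such that $\gamma_tkKG'^2\le1$ for $T\ge T_0$. By Eq. (3),

$$\|W\|_\infty\le R+1\quad\Longrightarrow\quad1+\|\theta_W^{(t)}\|\le(1+\eta b)\big(1+\|\theta^{(t)}\|\big).\tag{8}$$

We claim that for $0\le t\le T$,

$$\|W^{(t)}\|_\infty\le R+t/T,\qquad1+\|\theta^{(t)}\|\le(1+R)(1+\eta b)^t.$$

The claim holds at $t=0$. Suppose it holds at $t$. By (8) and $(1+\eta b)^{T+1}\le e^{2kb}$, every gradient on the right of Eq. (7) has norm at most $G'$. Therefore $\|g_t\|\le kKG'^2/T$, which is the required bound.

The same estimate holds with $F_t$ in place of $F$, so the update (4) changes each weight by at most $\gamma_tkKG'^2/T\le1/T$. If $t<T$, this gives the first part of the claim at $t+1$. Applying (8) with $W=W^{(t+1)}$ gives the second. ∎

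## C Details of the Synthetic Example

**Proof of Proposition 2.** Since $K=1$, we omit the index $r$. On $[-1,1]$,

$$F(\theta)=f_1(\theta)=\frac{(\theta-1)^2}{8},\qquad f_2(\theta)=\frac{(\theta+1)^2}{8}.$$

The map $x\mapsto x-h'(x)/2$ is odd and strictly increasing, and $h(x)$ is strictly increasing in $|x|$. Hence both $f_i$ strictly increase as $\theta$ moves away from $[-1,1]$. For positive weights it follows that

$$\theta_W^*=\frac{w_1-w_2}{w_1+w_2},\qquad\Phi(W)=\frac{w_2^2}{2(w_1+w_2)^2},\qquad\nabla\Phi(1,1)=\tfrac18(-1,1).$$

When the weights are positive and $\theta^{(t)}\in[-1,1]$, Eq. (3) becomes

$$\theta_W^{(t)}=(1-c)\,\theta^{(t)}+c\,\theta_W^*,\qquad c=\frac{\eta(w_1+w_2)}8.\tag{9}$$

If $\theta^{(t)}_{W^{(t)}}$ also lies in $[-1,1]$, Eq. (7) becomes

$$g_t=\frac{\eta}{32}\big(1-\theta^{(t)}_{W^{(t)}}\big)\big(\theta^{(t)}-1,\ \theta^{(t)}+1\big).\tag{10}$$

Let $\gamma$ be the common value of the $\gamma_t$ and put $\delta=\gamma k/8$. Then $\delta\to0$ as $T\to\infty$, and we take $T$ large enough that $\delta\le1/2$. Whenever both weights are within $\delta$ of $1$, we have $|\theta_W^*|\le2\delta$ and $0\le c\le1$.

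We claim that $|w_i^{(t)}-1|\le\delta t/T$ and $|\theta^{(t)}|\le2\delta$ for $0\le t\le T$. The claim holds at $t=0$. If it holds at $t$, Eq. (9) gives $|\theta^{(t)}_{W^{(t)}}|\le2\delta\le1$. By Eq. (10), each entry of $g_t$ then has absolute value at most $\eta/8$. Since $F_t=F$, each weight moves by at most $\gamma\eta/8=\delta/T$. For $t<T$, Eq. (9) with $W=W^{(t+1)}$ gives $|\theta^{(t+1)}|\le2\delta$, which completes the induction.

Thus, uniformly in $t$, we have $W^{(t)}\to(1,1)$, while $\theta^{(t)}$ and $\theta^{(t)}_{W^{(t)}}$ tend to $0$. Eq. (10) gives $g_t/\eta\to\frac1{32}(-1,1)$, which proves the first limit. Continuity of $\nabla\Phi$ at $(1,1)$ proves the second. ∎
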